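# A Square-Root Law for Increasing Step Sizes in Deterministic Proximal Methods for Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** equilibrium problem | extragradient method | increasing step size | oracle complexity | weak convergence

## ABSTRACT

The convergence theory of extragradient methods for equilibrium problems usually keeps the step size below a multiple of $1/c$, where $c$ is the Lipschitz-type constant of the bifunction. We study nondecreasing, possibly unbounded step sizes $\lambda_k\ge 1/c$ and show that the decisive quantity is $\sigma_N=\sum_{k\le N}(c\lambda_k)^{-1/2}$. We give an algorithm that uses these step sizes without knowing $c$. Under the standard assumptions for pseudomonotone problems, it converges weakly whenever $\sum_k\lambda_k^{-1/2}=\infty$. If the series converges, one strongly monotone problem in $\ell^2$ defeats every method that starts at the origin and combines subproblem solutions linearly. For bifunctions that are $\eta$-strongly pseudomonotone at the solution, with $\kappa=c/\eta\ge64$, the relative error after $N$ subproblems is at most $2\exp(-\Omega(\sigma_N/\kappa))$. On unconstrained problems in infinite dimension, this exponent is optimal up to an absolute constant among deterministic methods that use proximal subproblems and bifunction values. For strongly monotone bifunctions, it is optimal up to a factor of order $\log\kappa$.

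**MSC2020 Classification:** 47J25, 65K15, 90C33, 90C60

## 1 | Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$. The equilibrium problem asks for $x^*\in C$ with

$$\mathcal F(x^*,y)\ge0,\qquad\forall\,y\in C.\tag{EP}$$

Convex programs, variational inequalities and Nash games all take this form [1]. The extragradient method [2–4] and its descendants approach (EP) through the subproblems

$$\mathcal P_\lambda(x,w):=\arg\min_{y\in C}\Big\{\lambda\mathcal F(x,y)+\tfrac12\|y-w\|^2\Big\}.\tag{1}$$

Their analysis rests on Mastroeni's Lipschitz-type condition [5], which we write with one constant:

$$\mathcal F(x,z)\le\mathcal F(x,y)+\mathcal F(y,z)+c\big(\|x-y\|^2+\|y-z\|^2\big).\tag{2}$$

The classical restriction on the step size is $\lambda<1/(2c)$.

Rehman, Pholasa and Pakkaranang [6] recently proposed step sizes that never decrease, combined with an averaging step modeled on the golden ratio algorithm [7]. Their aim is faster convergence without knowledge of $c$. Their step sizes, however, are bounded. Moreover, if their control condition (C2) is checked with the a priori bound of their Lemma 3.3, it forces every subproblem to have step size below $1/(2c)$. Their experiments are not confined to this range, and the methods still perform well. This raises two questions:

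i. How fast may the step sizes increase before convergence becomes impossible?

ii. What is the best rate attainable with a given increasing sequence?

Adaptive rules for variational inequalities [7–9] let the step size grow, but cut it back to the reciprocal of a local Lipschitz estimate. Frank–Wolfe methods [10] correspond to $\lambda=\infty$, but work with linear subproblems on compact sets. Neither line of work answers these questions.

Suppose that the $k$-th subproblem must have step size at least $\lambda_k$, where $1/c\le\lambda_1\le\lambda_2\le\cdots$. Put

$$\sigma_N:=\sum_{k=1}^N\frac1{\sqrt{c\lambda_k}}.\tag{3}$$

Our contributions are the following.

- **An algorithm for increasing step sizes.** Under the assumptions on $\mathcal F$ made in [6], Algorithm 2 converges weakly whenever $\sum_k\lambda_k^{-1/2}=\infty$. It uses no problem constants (Theorem 3.6).
- **The exact growth threshold for span methods.** If $\sum_k\lambda_k^{-1/2}<\infty$, there is a strongly monotone problem in $\ell^2$ on which no method that starts at the origin and combines subproblem solutions linearly converges weakly to the solution (Theorem 3.9).
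- **The optimal rate.** Let $\mathcal F$ be $\eta$-strongly pseudomonotone at the solution, with $\kappa=c/\eta\ge64$. Algorithm 2 has relative error at most $2\exp(-\Omega(\sigma_N/\kappa))$. If $C=\mathcal H$ is infinite-dimensional, every deterministic method based on (1) and on values of $\mathcal F$ has worst-case relative error at least $\frac12\exp(-O(\sigma_N/\kappa))$ (Theorems 3.7 and 3.10).
- **Monotone problems.** In the same model, the lower bound holds for strongly monotone bifunctions with an extra factor $\log\kappa$ in the exponent. For monotone bifunctions, the $O(1/\sigma_N)$ gap bound of Algorithm 2 is optimal up to a logarithm. We do not know whether these logarithms can be removed.

In the worst case, then, a subproblem with step size $\lambda\ge1/c$ is worth about $1/\sqrt{c\lambda}$ classical extragradient steps.

The upper bounds combine known tools. We apply Güler's accelerated proximal point method [11] to a dual problem and place it inside an extragradient scheme with relative errors, in the spirit of [12, 13]. The main new ingredient is the lower bound, which shows that the inner and outer costs must multiply. It uses the resisting oracle of [14] and a dual form of the shifted maximum functions of [15]. Lower bounds for proximal oracles with unrestricted step sizes appear in [16]. The closest related result that we know concerns gradient oracles for saddle-point problems: the bound of Wang and Li [17] was recently shown to be nearly tight by means of a nonlinear coupling [18].

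Section 2 fixes the model. Section 3 contains the algorithms, their analysis and the lower bounds. Section 4 treats examples, including a Nash–Cournot class on which large steps are provably cheaper.

## 2 | Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_\Delta$ for the metric projection onto $\Delta$, and $s^+=\max\{s,0\}$. For convex $\phi$, the point $\operatorname{prox}_{\lambda\phi}(w)$ minimizes $\lambda\phi+\frac12\|\cdot-w\|^2$. Given a starting point $x_0$ and $R>0$, the restricted gap of $x\in C$ is

$$\operatorname{gap}_R(x):=\sup\{\mathcal F(p,x):p\in C,\ \|p-x_0\|\le R\}.$$

**Definition 2.1.** Let $\eta>0$. With $x,y$ ranging over $C$, the bifunction $\mathcal F$ is called:

a. *monotone* if $\mathcal F(x,y)+\mathcal F(y,x)\le0$, and *$\eta$-strongly monotone* if this sum is at most $-\eta\|x-y\|^2$;

b. *pseudomonotone* if $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le0$, and *$\eta$-strongly pseudomonotone* if it implies $\mathcal F(y,x)\le-\eta\|x-y\|^2$;

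c. *$\eta$-strongly pseudomonotone at the solution* if (EP) has a solution $x^*$ with

$$\mathcal F(y,x^*)\le-\eta\|y-x^*\|^2.\tag{4}$$

For a solvable problem, strong monotonicity implies strong pseudomonotonicity, which implies (4). Condition (4) makes the solution unique. It is the only consequence of strong pseudomonotonicity needed in the linear rate proofs of [6].

**Definition 2.2.** Fix a positive sequence $\{\lambda_k\}$. A *call* is an evaluation of (1) at points $x,w\in\mathcal H$ chosen by the method. The $k$-th call may use any finite step size $\lambda\ge\lambda_k$.

a. An *$N$-call method* is a deterministic procedure that makes at most $N$ calls, evaluates $\mathcal F$ at no more than a preassigned finite number of pairs, and outputs a point. It may know $x_0$, $C$, $c$, $\eta$ and $\|x_0-x^*\|$. It has no other access to $\mathcal F$.

b. A *span method* is an iterative procedure whose iterates and call arguments lie in the linear span of $x_0$ and the answers to earlier calls. Its coefficients may be chosen in any way.

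When $C=\mathcal H$, the half-spaces in [6] equal $\mathcal H$. Both algorithms of [6], started from a single point, are then span methods, and their finite runs are $N$-call methods.

**Lemma 2.3** (Opial; see [19]). *Let $S\subset\mathcal H$ be nonempty. If $\lim_n\|x_n-p\|$ exists for each $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.4** (see [19]).

i. *If $\mathcal F(x,\cdot)$ is convex and lower semicontinuous and $r=\mathcal P_\lambda(x,a)$, then $\lambda[\mathcal F(x,p)-\mathcal F(x,r)]\ge\langle a-r,p-r\rangle$ for all $p\in C$.*

ii. *If $\Delta$ is nonempty, closed and convex, then $\frac12\operatorname{dist}^2(\cdot,\Delta)$ is convex, with gradient $z\mapsto z-P_\Delta z$.*

iii. *Let $a,z\in\ell^2(I)$ and $\Delta=\{p\in\ell^2(I):p\ge0,\ \langle a,p\rangle\le1\}$. There is $\vartheta\ge0$ with $(P_\Delta z)_i=(z_i-\vartheta a_i)^+$ for all $i$.*

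In (iii), $\vartheta$ is the Lagrange multiplier of the constraint $\langle a,p\rangle\le1$, which $p=0$ satisfies strictly.

## 3 | Main Results

**Assumption 3.1.** We use the conditions of [6].

F1. $\mathcal F(x,x)=0$ on $C$.

F2. The solution set $EP(C,\mathcal F)$ is not empty.

F3. $\mathcal F$ is pseudomonotone on $C$.

F4. Inequality (2) holds for all $x,y,z\in\mathcal H$.

F5. Each $\mathcal F(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $\mathcal H$.

F6. Each $\mathcal F(\cdot,y)$ is sequentially weakly upper semicontinuous.

Throughout, $\{\lambda_k\}$ is positive and nondecreasing. Since (2) remains true when $c$ is enlarged, we take $c\ge1/\lambda_1$.

Algorithm 1 averages the answers to several large-step subproblems so as to imitate one step of size $\tau\le\lambda_1$. Algorithm 2 uses it twice in each trial. The calls are numbered consecutively over the whole run, and the $k$-th call has step size exactly $\lambda_k$.

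---

**ALGORITHM 1** | Averaging procedure $\operatorname{Avg}(x,w,\tau)$.

**Initialization:** $s_0=0$, $u_0=0$, $\bar y_0=w$.

**For** $i=0,1,\dots$, let $\lambda$ be the next unused term of $\{\lambda_k\}$.

*Step 1 (weights):* $s_{i+1}=s_i+\lambda^{-1/2}$ and $\theta=1-s_i^2/s_{i+1}^2$.

*Step 2 (anchor):*

$$v_i=\frac{s_i^2}{2+\tau s_i^2}(w-\bar y_i),\qquad m=(1-\theta)u_i+\theta v_i,\qquad a=w+(\lambda-\tau)m.$$

*Step 3 (call and averaging):*

$$r=\mathcal P_\lambda(x,a),\qquad u_{i+1}=\frac{a-r}{\lambda},\qquad\bar y_{i+1}=(1-\theta)\bar y_i+\theta r.$$

*Step 4 (exit):* If $\tau s_{i+1}^2\ge14$, return $(\bar y_{i+1},\,w-\tau u_{i+1})$.

---

**ALGORITHM 2** | Averaged extragradient method with increasing step sizes.

**Initialization:** Choose $x_0\in\mathcal H$. Set $\tau=\lambda_1$ and $n=0$.

**Repeat** the following trial.

*Step 1:* $(y,y')=\operatorname{Avg}(x_n,x_n,\tau)$.

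*Step 2:* $(z,z')=\operatorname{Avg}(y,x_n,\tau)$.

*Step 3:* Put $D=\|x_n-y\|^2+\|y-z\|^2$ and test whether

$$16\tau\big[\mathcal F(x_n,z)-\mathcal F(x_n,y)-\mathcal F(y,z)\big]\le D.\tag{5}$$

If (5) fails, halve $\tau$. Otherwise accept the trial: set $x_{n+1}=z'$, $y_n=y$, $\tau_n=\tau$, $D_n=D$, and increase $n$ by one.

---

**Remark 3.2.** Halving $\tau$ never reduces the step size of a subproblem. It only changes the anchors and lengthens the averaging. Also, $\lambda_k$ is not needed before the $k$-th call, so it may be generated during the run.

We first show that Algorithm 1 satisfies nearly the same inequality as an exact step of size $\tau$.

**Lemma 3.3.** *Assume F5 and $0<\tau\le\lambda_1$. If $\operatorname{Avg}(x,w,\tau)$ returns $(y,y')$, then $y\in C$ and*

$$2\tau\big[\mathcal F(x,y)-\mathcal F(x,p)\big]\le\|p-w\|^2-\|p-y'\|^2-\tfrac78\|y-w\|^2,\qquad\forall\,p\in C.\tag{6}$$

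*In particular, $\|y-y'\|^2\le\frac18\|y-w\|^2$.*

*Proof.* The first weight $\theta$ equals one, so $y\in C$. Put $A_i=s_i^2/2$ and

$$\ell_p(u)=\langle p-w,u\rangle-\mathcal F(x,p)+\tfrac\tau2\|u\|^2,\qquad\Psi_i(u)=A_i\ell_{\bar y_i}(u)+\tfrac12\|u\|^2.$$

The function $\Psi_i$ is $1$-strongly convex, with minimizer $v_i$. We prove by induction that

$$A_i\ell_p(u_i)\le\min\Psi_i,\qquad\forall\,p\in C.\tag{7}$$

Both sides vanish for $i=0$. Assume (7), and put $\alpha=A_{i+1}-A_i=\theta A_{i+1}$. Since $\alpha\le s_{i+1}\lambda^{-1/2}$, we have $\alpha^2/2\le A_{i+1}/\lambda$. Steps 2 and 3 give

$$g:=\nabla\ell_r(u_{i+1})=r-w+\tau u_{i+1}=(\lambda-\tau)(m-u_{i+1}),$$

and hence $\langle g,m-u_{i+1}\rangle\ge\|g\|^2/\lambda$.

Concavity of $p\mapsto\ell_p(u)$ yields $\Psi_{i+1}\ge\Psi_i+\alpha\ell_r$. We apply (7) with $p=r$ and then bound $\ell_r$ below by its tangent at $u_{i+1}$:

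$$\begin{aligned}\Psi_{i+1}(u)&\ge A_i\ell_r(u_i)+\alpha\ell_r(u)+\tfrac12\|u-v_i\|^2\\&\ge A_{i+1}\ell_r(u_{i+1})+A_{i+1}\langle g,m-u_{i+1}\rangle+\alpha\langle g,u-v_i\rangle+\tfrac12\|u-v_i\|^2\\&\ge A_{i+1}\ell_r(u_{i+1})+\big(A_{i+1}/\lambda-\alpha^2/2\big)\|g\|^2.\end{aligned}$$

Lemma 2.4(i) gives $\ell_r(u_{i+1})\ge\ell_p(u_{i+1})$ for $p\in C$, which completes the induction.

Let $A$ and $u$ be the final values, so that $\tau A\ge7$ and $y'=w-\tau u$. Then (7) reads

$$\ell_p(u)\le-\mathcal F(x,y)-\frac{A}{2(1+\tau A)}\|y-w\|^2.$$

Multiplication by $2\tau$ gives (6). The last assertion is the case $p=y$. □

**Lemma 3.4.** *Under F5, each accepted trial satisfies $\|x_{n+1}-x_n\|^2\le8D_n$ and*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\tau_n\mathcal F(y_n,p)-\tfrac18D_n,\qquad\forall\,p\in C.\tag{8}$$

*Proof.* Write $x=x_n$. Apply (6) to Step 1 at the point $z$ and to Step 2 at the point $p$. Adding the results and using (5) gives

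$$\|z'-p\|^2\le\|x-p\|^2+2\tau\mathcal F(y,p)+\tfrac18D+\tfrac18\|z-x\|^2-\|z-y'\|^2-\tfrac78\|y-x\|^2.$$

We have $\|z-x\|^2\le2D$. By Lemma 3.3,

$$\|z-y'\|^2\ge\tfrac12\|z-y\|^2-\|y-y'\|^2\ge\tfrac12\|z-y\|^2-\tfrac18\|y-x\|^2.$$

The last three terms of the first display therefore sum to at most $-D/4$, which proves (8). Lemma 3.3 also gives $\|z'-z\|\le\|z-x\|$, so $\|z'-x\|^2\le4\|z-x\|^2\le8D$. □

**Lemma 3.5.** *Assume F4 and F5. Then $\tau\ge1/(32c)$ throughout the run. The number $n(N)$ of trials accepted within the first $N$ calls satisfies*

$$n(N)\ge\sigma_N/57-4.$$

*Proof.* By (2), a trial can be rejected only if $\tau>1/(16c)$. Since $\lambda_1\ge1/c$, the first claim follows.

Assign the cost $\lambda_k^{-1/2}$ to the $k$-th call. A run of Algorithm 1, finished or not, costs at most $\sqrt{14/\tau}+\lambda_1^{-1/2}\le5\tau^{-1/2}$. A trial therefore costs at most $10\tau^{-1/2}\le57\sqrt c$.

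Each rejection halves $\tau$, so all rejected trials together cost at most $40\sqrt c\sum_{i\ge0}2^{-i/2}\le137\sqrt c$. The first $N$ calls cost $\sqrt c\,\sigma_N$. Allowing for one unfinished trial, we obtain $\sigma_N\le137+57(n(N)+1)$. □

**Theorem 3.6** (Weak convergence). *Let Assumption 3.1 hold and let $\sum_k\lambda_k^{-1/2}=\infty$. Then Algorithm 2 generates an infinite sequence $\{x_n\}$ that converges weakly to a solution of (EP).*

*Proof.* Lemma 3.5 shows that infinitely many trials are accepted. If $x^*$ is a solution, F3 gives $\mathcal F(y_n,x^*)\le0$. By (8), $\|x_n-x^*\|$ is nonincreasing and $\sum_nD_n<\infty$. Thus $\{x_n\}$ is bounded, $x_n-y_n\to0$, and $x_{n+1}-x_n\to0$.

For $p\in C$, inequality (8) yields

$$2\tau_n\mathcal F(y_n,p)\ge\|x_{n+1}-p\|^2-\|x_n-p\|^2\longrightarrow0.$$

Since $\tau_n\ge1/(32c)$, we get $\liminf_n\mathcal F(y_n,p)\ge0$. If $x_{n_j}\rightharpoonup\hat x$, then $y_{n_j}\rightharpoonup\hat x$, so $\hat x\in C$. By F6, $\mathcal F(\hat x,p)\ge0$ for every $p\in C$. Lemma 2.3 finishes the proof. □

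**Theorem 3.7** (Rates of Algorithm 2). *Assume F1, F4 and F5, and let $n=n(N)$.*

a. *If (4) holds and $\kappa=c/\eta$, then*

$$\|x_n-x^*\|\le2\exp\Big(-\frac{\sigma_N}{2000(1+\kappa)}\Big)\|x_0-x^*\|.$$

b. *If $\mathcal F$ is monotone and $\sigma_N\ge500$, then $\hat y=\sum_{i<n}\tau_iy_i\big/\sum_{i<n}\tau_i$ satisfies*

$$\operatorname{gap}_R(\hat y)\le\frac{2000\,cR^2}{\sigma_N},\qquad\forall\,R>0.$$

*Proof.* (a) By (4), (8) and Lemma 3.5, the $i$-th accepted trial reduces the squared distance to $x^*$ by at least

$$\frac1{16\kappa}\|y_i-x^*\|^2+\frac18\|x_i-y_i\|^2\ge\frac{\|x_i-x^*\|^2}{16\kappa+8}.$$

Hence $\|x_n-x^*\|\le e^{-n/(32\kappa+16)}\|x_0-x^*\|$. Now insert $n\ge\sigma_N/57-4$.

(b) Summing (8) and using monotonicity gives $2\sum_{i<n}\tau_i\mathcal F(p,y_i)\le\|x_0-p\|^2$. By convexity, $\mathcal F(p,\hat y)\le16c\|x_0-p\|^2/n$. Finally, $n\ge\sigma_N/114$ when $\sigma_N\ge500$. □

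We turn to the lower bounds. They rest on a smooth convex function whose proximal map, at large step sizes, uncovers only one coordinate at a time.

**Lemma 3.8.** *Let $I$ be a finite interval of integers or the ordered set $\mathbb N\cup\{\infty\}$. Let $t\in\ell^2(I)$ have positive entries, let $\varepsilon_i\ge0$ be summable, and let $\gamma>0$. Define*

$$\omega_i=2\varepsilon_i+4\sum_{l<i}\varepsilon_l,\qquad\Delta=\Big\{p\in\ell^2(I):p\ge0,\ \sum_i\omega_it_ip_i\le1\Big\},$$

$$\phi(d)=-\langle t,d\rangle+\frac\gamma2\operatorname{dist}^2(d+t/\gamma,\Delta).$$

*Suppose that $k\in I$, that $\lambda t_k^2\varepsilon_k\ge1$, and that $w_i=0$ for all $i\ge k$. Then $d=\operatorname{prox}_{\lambda\phi}(w)$ satisfies $d_i=0$ for all $i>k$.*

*Proof.* Put $p=P_\Delta(d+t/\gamma)$. By Lemma 2.4(ii), $\nabla\phi(d)=\gamma(d-p)$, so

$$d=\frac{w+\lambda\gamma p}{1+\lambda\gamma}.\tag{9}$$

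By Lemma 2.4(iii), $p_i=(d_i+t_i/\gamma-\vartheta\omega_it_i)^+$ for some $\vartheta\ge0$. For $i\ge k$, we substitute (9) and solve for $p_i$:

$$p_i=(\lambda+1/\gamma)\,t_i\,(1-\gamma\vartheta\omega_i)^+.$$

Suppose that $p_i>0$ for some $i>k$. Then $\gamma\vartheta<1/\omega_i\le1/(\omega_k+2\varepsilon_k)$. Since $\omega_k\ge2\varepsilon_k>0$, it follows that

$$\omega_kt_kp_k>\lambda t_k^2\,\frac{2\varepsilon_k\omega_k}{\omega_k+2\varepsilon_k}\ge\lambda t_k^2\varepsilon_k\ge1.$$

This contradicts $p\in\Delta$. Hence $p_i=0$ for $i>k$, and (9) gives the claim. □

**Theorem 3.9** (Necessity of the growth condition). *Suppose that $\sum_k\lambda_k^{-1/2}<\infty$. There is a strongly monotone bifunction on $C=\mathcal H=\ell^2$, satisfying Assumption 3.1, such that the solution is not a weak cluster point of the iterates of any span method started at $0$.*

*Proof.* Use Lemma 3.8 with $I=\mathbb N\cup\{\infty\}$ and

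$$t_i=\lambda_i^{-1/4},\quad\varepsilon_i=\lambda_i^{-1/2}\quad(i\in\mathbb N),\qquad t_\infty=1,\quad\varepsilon_\infty=0,\qquad\gamma=2\sum_{i\in I}\omega_it_i^2.$$

The hypothesis gives $t\in\ell^2(I)$ and $\gamma<\infty$. On $\ell^2(I)$, define

$$\mathcal F(x,y)=\gamma\langle x,y-x\rangle+\phi(y)-\phi(x).$$

This bifunction is $\gamma$-strongly monotone and satisfies (2) for every $c\ge\gamma/2$. It is continuous, concave in $x$ and convex in $y$, so F5 and F6 hold. Since $2t/\gamma\in\Delta$, we have $\nabla\phi(t/\gamma)=-t$. Thus $x^*=t/\gamma$ is the solution.

Here $\mathcal P_\lambda(x,w)=\operatorname{prox}_{\lambda\phi}(w-\lambda\gamma x)$. At the $k$-th call, $\lambda t_k^2\varepsilon_k=\lambda/\lambda_k\ge1$. By Lemma 3.8 and induction, the $k$-th answer is supported in $\{1,\dots,k\}$. Every iterate therefore vanishes at the index $\infty$, whereas $x^*_\infty=1/\gamma$. □

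Algorithm 2 is a span method. Consequently, *a span method that converges weakly to a solution under Assumption 3.1, in every Hilbert space and from every starting point, exists if and only if $\sum_k\lambda_k^{-1/2}=\infty$.*

The next theorem needs no span assumption and also captures the dependence on $\kappa$.

**Theorem 3.10** (Lower bounds for deterministic methods). *Let $C=\mathcal H$ be infinite-dimensional. Fix $c\ge1/\lambda_1$, $R>0$, $N\ge1$ and an $N$-call method, and denote its output by $\hat x$. In (a) and (b), let $\kappa=c/\eta\ge64$.*

a. *There is a continuous bifunction satisfying F1, F2, F4–F6 and (4), with $\|x_0-x^*\|=R$, for which*

$$\|\hat x-x^*\|\ge\frac R2\exp\Big(-\frac{350\,\sigma_N}{\kappa}\Big).$$

b. *There is a continuous $\eta$-strongly monotone bifunction satisfying Assumption 3.1, with $\|x_0-x^*\|=R$, for which*

$$\|\hat x-x^*\|\ge\frac R2\exp\Big(-\frac{1600\,\sigma_N\log\kappa}{\kappa}\Big).$$

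c. *There is a continuous monotone bifunction satisfying Assumption 3.1, with $\|x_0-x^*\|\le R$, for which*

$$\operatorname{gap}_R(\hat x)\ge\frac{cR^2}{K(1+\sigma_N)\log(2+\sigma_N)},$$

*where $K$ is an absolute constant.*

*Proof.* Translate so that $x_0=0$. Multiplying $\mathcal F$ by $4/c$ and all step sizes by $c/4$ leaves (1), $\kappa$ and $\sigma_N$ unchanged, so we may assume $c=4$. Put $\mu=2\eta=8/\kappa\le1/8$ and $L=\log(1/\mu)>2$. Choose

$$(\beta,\gamma)=\Big(1,\frac17\Big)\ \text{ for (a)},\qquad(\beta,\gamma)=\Big(1+\frac1L,\frac1{6L^2}\Big)\ \text{ for (b)}.$$

We build a chain of blocks of coordinates along which the solution decays slowly. Lemma 3.8 will force the method to cross each block one coordinate at a time.

*Step 1: Blocks.*

Let $\delta=\sqrt\gamma/8$. Put $\rho_i=\min\{\lambda_i^{-1/2},\delta\}$ for $i\le N$, and $\rho_i=\delta$ for $i>N$. Split $\mathbb N$ into consecutive finite intervals $B_1,B_2,\dots$, closing $B_j$ as soon as $S_j:=\sum_{i\in B_j}\rho_i$ reaches $\delta$. Then $\delta\le S_j<2\delta$.

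Let $B_J$ be the block containing $N$. Since $(J-1)\delta\le\sum_{i\le N}\lambda_i^{-1/2}=2\sigma_N$, we have

$$J\le1+16\sigma_N/\sqrt\gamma.\tag{10}$$

Let $e_1,e_2,\dots$ be an orthonormal sequence, to be chosen in Step 4. By the coordinates of $x$ we mean the numbers $\langle x,e_i\rangle$. Define

$$b_j=\sum_{i\in B_j}\sqrt{\rho_i/S_j}\;e_i,\qquad\xi_j(x)=\langle x,b_j\rangle\qquad(j\ge1).$$

The vectors $b_j$ are orthonormal. Let $\xi_0$ be a positive constant.

*Step 2: A monotone operator.*

Write $(1-\zeta)^\beta=1-\beta\zeta+\sum_{l\ge1}g_l\zeta^{l+1}$. These are the shifted Grünwald weights used for fractional diffusion [20]. As $1\le\beta\le3/2$, we have $g_l\ge0$ and $\sum_lg_l=\beta-1$. Set

$$f_j=\xi_{j-1}^++\xi_j^++\sum_{l\ge1}g_l\,\xi_{j+l}^+,\qquad Tx=(\mu+\beta+1)x-\sum_{j\ge1}f_j(x)b_j.$$

The operator $T$ is Lipschitz with constant $\mu+2\beta+2\le6$. Each $f_j$ is sequentially weakly continuous by dominated convergence. Since $T$ is bounded on bounded sets, it is sequentially weakly continuous too.

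Let $q\in(0,1)$ solve $(1-q)^\beta=\mu q$. Substitution shows that

$$x^*=\xi_0\sum_{j\ge1}q^jb_j$$

satisfies $Tx^*=0$. We choose $\xi_0$ so that $\|x^*\|=R$.

For $d\in\mathcal H$, let $n_j$ be the norm of its coordinates in $B_j$, with $n_j=0$ for $j\le0$. If $d=x-y$, both $|\xi_j^+(x)-\xi_j^+(y)|$ and $|\langle b_j,d\rangle|$ are at most $n_j$. Hence

$$\langle Tx-Ty,d\rangle\ge\mu\|d\|^2+\mathcal E(d),\qquad\mathcal E(d):=\sum_jn_j\Big(\beta n_j-n_{j-1}-\sum_{l\ge1}g_ln_{j+l}\Big).\tag{11}$$

Put $\hat n(\psi)=\sum_jn_je^{\mathrm ij\psi}$. By Parseval's identity, $\mathcal E(d)=\frac1{2\pi}\int_{-\pi}^{\pi}h(\psi)|\hat n(\psi)|^2\,d\psi$, where

$$\begin{aligned}h(\psi)&=\operatorname{Re}\big[-e^{-\mathrm i\psi}(1-e^{\mathrm i\psi})^\beta\big]\\&=\big(2\sin\tfrac{|\psi|}2\big)^\beta\cos\big((\pi-|\psi|)(1-\tfrac\beta2)\big)\ \ge\ (\beta-1)\big(|\psi|/\pi\big)^\beta.\end{aligned}\tag{12}$$

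The last step uses that the cosine is at least $\sin(\pi(\beta-1)/2)\ge\beta-1$. In particular, $\mathcal E\ge0$, and $T$ is $\mu$-strongly monotone.

*Step 3: Concealing the leading part of $Tx$.*

Suppose that $x$ has finitely many nonzero coordinates. Let $j=j(x)\ge1$ be the least index such that all coordinates of $x$ beyond $B_j$ vanish. Then $f_l(x)=0$ for $l>j+1$, and

$$0\le f_{j+1}(x)=\xi_j^+(x)\le f_j(x).\tag{13}$$

Inequality (13) is the purpose of the positive parts in the definition of $T$.

Put $t=f_j(x)b_j+f_{j+1}(x)b_{j+1}$, and let $I$ be its coordinate support. By (13), $I$ is empty, or $B_j$, or $B_j\cup B_{j+1}$. If $I$ is empty, set $Q_x=0$. Otherwise take $\Delta$ and $\phi$ from Lemma 3.8 with $\varepsilon_i=\rho_i^2/t_i^2$, and set

$$Q_x(d)=\frac\gamma2\operatorname{dist}^2(d_I+t/\gamma,\Delta),$$

where $d_I$ lists the coordinates of $d$ in $I$.

For $l\le i$ in $I$, inequality (13) and $S_j\le2S_{j+1}$ give $t_i^2/\rho_i\le2t_l^2/\rho_l$. Equivalently, $t_i^2\varepsilon_l\le2\rho_i\rho_l$. Therefore

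$$\sum_{i\in I}\omega_it_i^2\le4\Big(\sum_{i\in I}\rho_i\Big)^2\le64\delta^2=\gamma.$$

Thus $t/\gamma\in\Delta$, and consequently

$$0\le Q_x(d)\le\frac\gamma2\big(n_j^2+n_{j+1}^2\big).\tag{14}$$

Define the convex function $\Phi_x(y)=\langle Tx,y-x\rangle+Q_x(y-x)$.

*Step 4: The resisting oracle.*

Run the method, and answer every query with first argument $x$ as if $\mathcal F(x,\cdot)=\Phi_x$. On receiving the $k$-th call, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points submitted so far. This includes the points of the current call and of all value queries. When the method stops, choose the remaining $e_i$ orthogonal to the earlier ones, to all submitted points and to $\hat x$.

We must check that each answer depends only on vectors already chosen. A value $\Phi_x(y)$ depends only on $\langle x,y-x\rangle$ and on the coordinates of $x$ and $y$. These are known, because the coordinates along all future vectors vanish.

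Now consider the $k$-th call $(x,w,\lambda)$. The coordinates of $x$ and $w$ with index at least $k$ vanish, so $\min B_{j(x)}\le k$. Hence

$$Tx+t=(\mu+\beta+1)x-\sum_{l<j(x)}f_l(x)b_l$$

is determined by $x$ and $e_1,\dots,e_{k-1}$. The vector $w'=w-x-\lambda(Tx+t)$ is therefore known, and its coordinates with index at least $k$ vanish.

The answer is $x+d$, where $d$ is obtained from $w'$ by replacing $w'_I$ with $\operatorname{prox}_{\lambda\phi}(w'_I)$. We claim that $d_i=0$ for all $i>k$. There are two cases.

*Case 1:* $\lambda_k^{-1/2}>\delta$. Since $\{\lambda_i\}$ is nondecreasing, $B_i=\{i\}$ for all $i\le k$. Also $f_l(x)=0$ for $l>k$. Thus $I\subset\{1,\dots,k\}$, and the claim follows.

*Case 2:* $\lambda_k^{-1/2}\le\delta$. The claim is clear if $I$ has no index larger than $k$. Otherwise $k\in I$, because $I$ is an interval with $\min I\le k$. Then $\lambda t_k^2\varepsilon_k=\lambda/\lambda_k\ge1$, and Lemma 3.8 applies.

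The answer is thus determined by the query and by $e_1,\dots,e_k$, as required. Since $\hat x$ has no nonzero coordinate beyond $B_J$,

$$\|\hat x-x^*\|\ge q^JR.\tag{15}$$

*Step 5: A bifunction consistent with the answers.*

Let $X$ be the finite set of points submitted as first arguments. Choose $r>0$ so small that the balls of radius $r$ about these points are disjoint, and define

$$\mathcal F(x,y)=\langle Tx,y-x\rangle+\sum_{x'\in X}\Big(1-\frac{\|x-x'\|}r\Big)^+Q_{x'}(y-x).\tag{16}$$

Then $\mathcal F(x,\cdot)=\Phi_x$ for $x\in X$. The method, run on $\mathcal F$, therefore receives the answers of Step 4 and outputs $\hat x$.

The bifunction is continuous and satisfies F1 and F5. Since $Tx^*=0$ and $Q_{x'}\ge0$, the point $x^*$ solves (EP). By (14),

$$\begin{aligned}\mathcal F(x,z)-\mathcal F(x,y)-\mathcal F(y,z)&\le\langle Tx-Ty,z-y\rangle+\tfrac\gamma2\|z-x\|^2\\&\le(3+\gamma)\big(\|x-y\|^2+\|y-z\|^2\big),\end{aligned}$$

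so F4 holds with $c=4$.

To verify F6, let $x_m\rightharpoonup x$. Monotonicity and weak continuity of $T$ give

$$\langle Tx_m,y-x_m\rangle\le\langle Tx_m,y-x\rangle+\langle Tx,x-x_m\rangle\longrightarrow\langle Tx,y-x\rangle.$$

Each term of the sum in (16) is a product of two nonnegative functions of $x$. The first is weakly upper semicontinuous. The second is weakly continuous, since it depends on finitely many coordinates. This proves F6.

*Step 6: Proof of (a).*

Here $q=1/(1+\mu)$ and $\mathcal E(d)=\frac12\sum_j(n_j-n_{j-1})^2$. Let $x\in X$, $j=j(x)$ and $d=x^*-x\ne0$. Beyond $B_j$, the coordinates of $d$ are those of $x^*$. Hence

$$n_{j+1}^2=(1-q^2)\sum_{l>j}n_l^2\le2\mu\|d\|^2,\qquad n_j^2\le2n_{j+1}^2+4\mathcal E(d).$$

By (14), $Q_x(d)\le\frac37\mu\|d\|^2+\frac27\mathcal E(d)$. Together with (11), this gives

$$\langle Tx,d\rangle+Q_x(d)<-\tfrac\mu2\|d\|^2.$$

The inequality is strict, so by continuity (4) holds on the balls of Step 5 once $r$ is small enough. Outside these balls, (4) follows from (11).

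Finally, $\log(1/q)\le8/\kappa$, and $J\le1+43\sigma_N$ by (10). Inequality (15) now gives (a).

*Step 7: Proof of (b).*

By (12) and the identity $\mu^{1-\beta}=e$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\psi}{\mu/2+h(\psi)}\le2+L\int_\mu^1s^{-\beta}\,ds=2+(e-1)L^2\le3L^2.$$

Fourier inversion and the Cauchy–Schwarz inequality then give, for every $d\in\mathcal H$,

$$\sup_jn_j^2\le3L^2\Big(\frac\mu2\|d\|^2+\mathcal E(d)\Big).$$

Take $d=x-y$. From (11), (14) and $6\gamma L^2=1$, we obtain

$$\mathcal F(x,y)+\mathcal F(y,x)\le-\mu\|d\|^2-\mathcal E(d)+2\gamma\sup_jn_j^2\le-\frac\mu2\|d\|^2.$$

Thus $\mathcal F$ is $\eta$-strongly monotone.

Moreover, $1-q\le\mu^{1/\beta}\le e\mu\le e/8$, so $\log(1/q)\le(1-q)/q\le5\mu=40/\kappa$. By (10), $J\le1+40\sigma_N\log\kappa$. Since $e^{-40/64}>1/2$, inequality (15) gives (b).

*Step 8: Proof of (c).*

Take $\kappa=K_0(1+\sigma_N)\log(2+\sigma_N)$. For a large absolute constant $K_0$, we have $\kappa\ge64$ and $1600\,\sigma_N\log\kappa\le\kappa\log2$. The instance of (b), with $R/2$ in place of $R$, then satisfies $\|\hat x-x^*\|\ge R/8$.

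Let $p$ lie on the segment from $x^*$ to $\hat x$, at distance $R/16$ from $x^*$. Then $\|p\|\le R$, and

$$\mathcal F(p,\hat x)\ge\langle Tp,\hat x-p\rangle\ge\mu\|p-x^*\|\,\|\hat x-p\|\ge\frac{\mu R^2}{256}=\frac{cR^2}{128\kappa}.$$

This proves (c). □

## 4 | Examples and Performance Comparison

**Example 4.1** (Constant and polynomial step sizes). Consider the class in Theorem 3.10(a). For a constant step size $\lambda\ge1/c$ and $0<\epsilon\le1/4$, the optimal number of calls for relative error $\epsilon$ is

$$\Theta\Big(\kappa\sqrt{c\lambda}\,\log\frac1\epsilon\Big).$$

For $c\lambda_k=k^a$, Theorems 3.7 and 3.10 give the following optimal worst-case relative errors as $N\to\infty$. The implied constants depend only on $a$.

| Growth exponent | $\sigma_N$ | Optimal relative error |
|---|---|---|
| $0\le a<2$ | $\Theta(N^{1-a/2})$ | $\exp(-\Theta(N^{1-a/2}/\kappa))$ |
| $a=2$ | $\Theta(\log N)$ | $N^{-\Theta(1/\kappa)}$ |
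| $a>2$ | bounded | bounded away from zero |

Whenever $\lambda_k\to\infty$, we have $\sigma_N=o(N)$. By Theorem 3.10(b), no deterministic method in our model then has a linear rate that is uniform over the strongly monotone class.

**Example 4.2** (The rule of [6]). That rule enforces $\lambda_{k+1}\ge\delta_k\lambda_k+p_k$, with $\{p_k\}$ and $\{\delta_k-1\}$ nonnegative and summable. One might try to drop summability and take $\delta_k\equiv\delta>1$. The step sizes then grow at least geometrically. By Theorem 3.9, no choice of inertial, relaxation or golden-ratio coefficients can guarantee convergence under Assumption 3.1. In contrast, Algorithm 2 converges even for $\lambda_k=k^2\log^2(k+1)$.

**Example 4.3** (Nash–Cournot bifunctions). Let

$$\mathcal F(x,y)=\langle Ax+b,y-x\rangle+g(y)-g(x),$$

where $g$ is continuous and convex, and $A$ is linear and $\eta$-strongly monotone with $\|A\|\le2c$. The Nash–Cournot problem in [6, Example 4.1] has this form, with $A=P-Q$ and $g(y)=\langle Qy,y\rangle$.

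On this class, constant step sizes $1/c\le\lambda\le1/\eta$ do not change the order of the linear rate. Put $s=1/(8c)$ and $\theta=s/\lambda$. With $w_{-1}=x_0$ and $y_{-1}=y_0$, iterate for $k\ge0$:

$$\begin{aligned}y_k&=\mathcal P_\lambda(x_k,w_{k-1}),\\w_k&=(1-\theta)w_{k-1}+\theta y_k,\\x_{k+1}&=(1-\theta)x_k+\theta(2y_k-y_{k-1}).\end{aligned}$$

We claim that

$$\|y_k-x^*\|^2\le\tfrac43(1+2c\lambda)^2\Big(1+\frac1{24\kappa}\Big)^{-k}\|x_0-x^*\|^2.\tag{17}$$

*Proof.* The scheme is a Bregman form of the forward-reflected-backward method, and we follow the analysis in [21, 22]. Add the indicator of $C$ to $g$, and write $a(x)=Ax+b$. Then

$$u_k:=\frac{w_{k-1}-y_k}{\lambda}-a(x_k)\in\partial g(y_k),\qquad u^*:=-a(x^*)\in\partial g(x^*).$$

Let $H=(\lambda-s)g+\frac12\|\cdot\|^2$ and $p_k=(\lambda-s)u_k+y_k\in\partial H(y_k)$. We have $p_k=w_k-(\lambda-s)a(x_k)$. Because $a$ is affine,

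$$p_k-p_{k+1}=s\big[u_{k+1}+a(y_{k+1})-Ad_{k+1}+Ad_k\big],\qquad d_k:=y_k-y_{k-1}.\tag{18}$$

The quantity $V_k=H(x^*)-H(y_k)-\langle p_k,x^*-y_k\rangle$ satisfies

$$\tfrac12\|y_k-x^*\|^2\le V_k\le\lambda\langle u_k-u^*,y_k-x^*\rangle+\tfrac12\|y_k-x^*\|^2.\tag{19}$$

Since $\lambda\eta\le1$, it follows that $\langle u_k+a(y_k),y_k-x^*\rangle\ge\eta V_k$. Strong convexity of $H$ gives

$$V_k-V_{k+1}\ge\langle p_k-p_{k+1},y_{k+1}-x^*\rangle+\tfrac12\|d_{k+1}\|^2.$$

Set $E_k=V_k-s\langle Ad_k,y_k-x^*\rangle+\frac14\|d_k\|^2$. Using (18) and $s\|A\|\le1/4$, we obtain

$$E_k-E_{k+1}\ge s\eta V_{k+1}+\tfrac18\|d_{k+1}\|^2,\qquad\tfrac34V_k\le E_k\le\tfrac54V_k+\tfrac38\|d_k\|^2.$$

Hence $E_k\ge(1+s\eta/3)E_{k+1}$, where $s\eta=1/(8\kappa)$.

Finally, $\lambda(u_0-u^*)+y_0-x^*=(\mathrm{Id}-\lambda A)(x_0-x^*)$. By (19), $E_0=V_0\le\frac12(1+2c\lambda)^2\|x_0-x^*\|^2$, and (17) follows. □

At $\lambda=1/\eta$, this class is therefore solved with $O(\kappa\log(\kappa/\epsilon))$ calls. For $\kappa\ge64$ and $\epsilon\le1/4$, Theorem 3.10(b) shows that general strongly monotone problems require $\Omega(\kappa^{3/2}\log(1/\epsilon)/\log\kappa)$ calls. Good performance of large step sizes on Nash–Cournot test problems thus need not carry over to general equilibrium problems.
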